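# Approximate Cross-validation: The Price of Tuning an Arbitrary Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate cross-validation is known to select nearly the same regularized estimator as leave-one-out cross-validation (CV). The known bounds are also met by the rule that never regularizes, so they leave open whether tuning does any good. We answer this question for arbitrary convex regularizers, tuned over the entire regularization path: (i) for general losses, we bound the error of CV by the square root of the optimism, uniformly along the path, and deduce an oracle inequality for CV and its proximal approximation; (ii) for $n$ Gaussian observations in dimension $d\le n$ and oracle excess risk at most $r/n$, we show that the worst-case regret has exact order $(d^{1/3}L^{2/3}+(dr)^{1/4}L^{1/2})/n$, where $L=\min(d,\log n)$; (iii) we show that, in every dimension, tuning by the Newton or infinitesimal jackknife approximation can forfeit the whole benefit of regularization.

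## 1 Introduction

Cross-validation is used to choose a penalty level $\lambda$ because a good choice lowers risk. Wilson, Kasy and Mackey (2020), henceforth WKM, study what happens when each leave-one-out fit is replaced by one Newton step (ACV) or one proximal Newton step (ProxACV). They bound the distance between the estimators selected by the exact and approximate criteria. Their proximal guarantees are unusually general: they hold over all $\lambda\in[0,\infty]$ and ask only that the regularizer be convex.

These selection bounds are derived from inequalities valid for any two penalty levels $\lambda'<\lambda$. Setting $\lambda'=0$ shows that the *unregularized* estimator satisfies the same bounds. With $d$ parameters, the general bound permits a squared distance of order $d/n$, which is also the most that regularization can gain. We therefore ask:

> For an arbitrary convex regularizer, when is tuning by exact or approximate CV better than not tuning, and how close does it come to the best penalty level?

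We make three contributions.

- **Assessment and selection for general losses.** Uniformly in $\lambda$, and up to a common shift, the error of CV is controlled by the geometric mean of $1/n$ and the optimism of the training loss. The bound involves neither the dimension nor the smoothness of the regularizer. It yields an oracle inequality for CV and ProxACV.
- **The exact worst-case regret.** In the Gaussian location model we find the regret up to universal constants. CV and ProxACV recover all but $o(d/n)$ of the available gain for every convex regularizer if and only if $d/\log n\to\infty$. Even when the path contains the true parameter, they can lose order $d^{1/3}L^{2/3}/n$.
- **A statistical separation between the approximations.** For a smooth regularizer arbitrarily close to ridge, ACV selects an essentially unregularized model although the oracle has zero excess risk.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|X\|_{\psi_1}=\inf\{t:\mathbb E e^{|X|/t}\le2\}$. The letter $C$ and the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants unless stated otherwise.

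## 2 Cross-validation and Regret

Let $z_1,\dots,z_n$ be i.i.d. from $\mathbb P$, with $n\ge4$. Put $\mathbb P_n=\frac1n\sum_j\delta_{z_j}$ and $\mathbb P_{n,-i}=\frac1n\sum_{j\ne i}\delta_{z_j}$. The loss $\ell(z,\cdot)$ is convex and nonnegative on $\mathbb R^d$, and $\ell(\nu,\beta)=\int\ell(z,\beta)\,d\nu(z)$. A *regularizer* is any convex $\pi:\mathbb R^d\to\mathbb R$ with a unique minimizer $\beta_\infty$. Define
$$\hat\beta(\lambda)=\arg\min_\beta\ \ell(\mathbb P_n,\beta)+\lambda\pi(\beta),\qquad \hat\beta_{-i}(\lambda)=\arg\min_\beta\ \ell(\mathbb P_{n,-i},\beta)+\lambda\pi(\beta),$$
$$\mathrm{CV}(\lambda)=\tfrac1n\textstyle\sum_i\ell(z_i,\hat\beta_{-i}(\lambda)).$$

The criterion ACV replaces $\hat\beta_{-i}$ by
$$\hat\beta+\tfrac1n\big(\nabla^2\ell(\mathbb P_{n,-i},\hat\beta)+\lambda\nabla^2\pi(\hat\beta)\big)^{-1}\nabla\ell(z_i,\hat\beta),$$
and $\mathrm{ACV}^{\rm IJ}$ uses $\mathbb P_n$ in the Hessian instead. ProxACV replaces $\ell(\mathbb P_{n,-i},\cdot)$ by its second-order expansion at $\hat\beta(\lambda)$ and leaves $\lambda\pi$ intact. At $\lambda=\infty$, every fit equals $\beta_\infty$.

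The risk is $R(\beta)=\ell(\mathbb P,\beta)$, assumed finite. The excess risk and its oracle value are
$$\mathcal E(\lambda)=R(\hat\beta(\lambda))-\inf R,\qquad \mathcal E^*=\min_{\lambda\in[0,\infty]}\mathcal E(\lambda).$$
The *regret* of a selection $\hat\lambda$ is $\mathcal E(\hat\lambda)-\mathcal E^*$. For strongly convex losses the fits are continuous on $[0,\infty]$, so these minima exist. Ties may be broken by any measurable rule.

## 3 Guarantees for General Losses

### 3.1 Optimizer and Path Comparison

We use two deterministic facts, which are forms of WKM's optimizer comparison and loss curvature lemmas. App. A recalls their proofs.

**Lemma 1 (Optimizer and path comparison).**

(a) *If $\varphi_k$ is $c_k$-strongly convex with minimizer $x_k$ for $k=1,2$, then*
$$\tfrac{c_1+c_2}2\|x_1-x_2\|^2\le(\varphi_1-\varphi_2)(x_2)-(\varphi_1-\varphi_2)(x_1).$$

(b) *Suppose $F+\lambda\pi$ is $c$-strongly convex with minimizer $x(\lambda)$ for each finite $\lambda\in\Lambda$, and put $x(\infty)=\beta_\infty$. For $\lambda'<\lambda$ in $\Lambda\cup\{\infty\}$,*
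$$\tfrac c2\|x(\lambda)-x(\lambda')\|^2\le F(x(\lambda))-F(x(\lambda')).$$

Part (b) says that a regularization path is $\frac12$-Hölder when parametrized by its training loss. Its covering numbers are therefore polynomial, whatever $d$ and $\pi$ may be. The parametrization depends on the data, however, so a union bound over a fixed grid of penalty levels does not apply.

### 3.2 Model Assessment

Fix a reference point $\beta^\circ$, such as the risk minimizer, and define
$$\Delta^\circ=\ell(\mathbb P_n,\beta^\circ)-R(\beta^\circ),\qquad \Omega(\lambda)=R(\hat\beta(\lambda))+\Delta^\circ-\ell(\mathbb P_n,\hat\beta(\lambda)).$$
The shift $\Delta^\circ$ does not affect selection. The *optimism* $\Omega(\lambda)$ is the error of the training loss as an estimate of the shifted risk.

**Theorem 2 (CV–risk assessment error).** *Suppose Assumps. 1–3 below hold for $\Lambda\subseteq[0,\infty]$ and that $\|\nabla R(\beta^\circ)\|\le\sigma$. For $\delta\in(0,1)$, let*
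$$\mathcal L=\log\frac{n(1+cR(\beta_\infty)/\sigma^2)}{\delta},\qquad u=\frac{\sigma^2\mathcal L^3}{cn},\qquad Q(\lambda)=\Omega(\lambda)_++c\|\hat\beta(\lambda)-\beta^\circ\|^2+u.$$
*With probability at least $1-\delta$, simultaneously for all $\lambda\in\Lambda$,*
$$\big|\mathrm{CV}(\lambda)-R(\hat\beta(\lambda))-\Delta^\circ\big|\lesssim\sqrt{u\,Q(\lambda)}+\frac{M}{c\sqrt n}\,Q(\lambda).$$

The proof is in App. B. The assumptions are as follows.

**Assumption 1 (Curvature of objective).** *For some $c>0$, the function $\ell(z,\cdot)+\lambda\pi$ is $c$-strongly convex for all $z$ and all finite $\lambda\in\Lambda$.*

**Assumption 2 (Sub-exponential increments).** *For some $\sigma>0$, all $\beta,\beta'$, and $z\sim\mathbb P$,*
$$\|\ell(z,\beta)-\ell(z,\beta')-R(\beta)+R(\beta')\|_{\psi_1}\le\sigma\|\beta-\beta'\|.$$

**Assumption 3 (Smooth risk).** *The gradient $\nabla R$ is $M$-Lipschitz, with $M\le c\sqrt n$.*

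Assump. 2 controls the gradient noise in one direction at a time, so $\sigma$ can be constant while gradients have norm $\sqrt d$.

For example, take the logistic loss with features satisfying $\|\langle x,v\rangle\|_{\psi_1}\le\|v\|$. Let $\pi$ be $1$-strongly convex and minimized at $0$, and let $\Lambda=[\lambda_0,\infty]$ with $\lambda_0>0$. Choosing $\beta^\circ=0$ gives $\Delta^\circ=0$ and bounded $Q$. With probability $1-1/n$, for large $n$,
$$\sup_{\lambda\ge\lambda_0}|\mathrm{CV}(\lambda)-R(\hat\beta(\lambda))|=O_{\lambda_0}\big(n^{-1/2}\log^{3/2}n\big)$$
in every dimension.

Rahnama Rad et al. (2020) and Zou et al. (2025) bound the mean squared error of CV by $O(1/n)$ at a given $\lambda$ when $d\asymp n$. Bayle et al. (2020) and Zou et al. (2026) give second-moment bounds for a single stable algorithm. Consistency uniformly in $\lambda$ is known for particular penalties (Homrighausen and McDonald, 2014; Abadie and Kasy, 2019; Patil et al., 2021).

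Our proof uses the dyadic decomposition of Bousquet et al. (2020), which builds on Feldman and Vondrák (2019). Bounds of that type, including the logarithm-free bound of Nguyen-Cung and Nguyen (2026), are at least as large as the uniform stability constant. That constant is typically of order $d/n$, too large for our question. We obtain the square root by a self-bounding argument, and we obtain uniformity by giving each dyadic block its own net.

### 3.3 Model Selection

The next result, proved in App. C, compares any near-minimizer of CV with the oracle.

**Theorem 3 (CV and ProxACV regret).** *Suppose Assumps. 1–3 hold for $\Lambda=[0,\infty]$ and that $n\ge C_1(M/c)^2d$ for a sufficiently large universal $C_1$. With probability at least $1-\delta$, every $\hat\lambda$ and $\eta\ge0$ with $\mathrm{CV}(\hat\lambda)\le\min\mathrm{CV}+\eta$ satisfy*
$$\mathcal E(\hat\lambda)-\mathcal E^*\lesssim u\,d^{1/3}+u^{3/4}(d\,\mathcal E^*)^{1/4}+\eta .$$

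A minimizer of ProxACV qualifies with $\eta=2\sup_\lambda|\mathrm{ProxACV}-\mathrm{CV}|$. Suppose each $\nabla^2\ell(\mathbb P_{n,-i},\cdot)$ is $C_{\ell,3}$-Lipschitz, and put
$$\mathrm B_{s,t}=\sup_\lambda\tfrac1n\textstyle\sum_i\mathrm{Lip}(\nabla\ell(z_i,\cdot))^s\,\|\nabla\ell(z_i,\hat\beta(\lambda))\|^t .$$
WKM's ProxACV assessment theorem then gives
$$\eta\lesssim\frac{C_{\ell,3}}{n^2}\Big(\frac{\mathrm B_{0,3}}{c^3}+\frac{\mathrm B_{1,3}}{nc^4}+\frac{C_{\ell,3}\mathrm B_{1,4}}{n^2c^6}\Big).$$
If gradients have norm $O(\sqrt d)$ and the other constants are of order one, then $\eta=O(d^{3/2}/n^2)$. The first term of Thm. 3 absorbs this whenever $d\le n^{6/7}$.

The exponent $1/3$ has a simple source. In units of $1/n$, a model with excess risk $r$ can have optimism $\sqrt{dr}$. CV then assesses it with error $(dr)^{1/4}$, which exceeds $r$ when $r<d^{1/3}$. The next section shows that this effect really occurs.

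## 4 Sharp Rates

Consider the *Gaussian location model*
$$z_i\sim N(\theta,I_d),\qquad \ell(z,\beta)=\tfrac12\|\beta-z\|^2 .$$
This is the loss used in WKM's counterexamples. Here $\mathrm{ProxACV}=\mathrm{CV}$, and not regularizing costs $\mathbb E\,\mathcal E(0)=d/(2n)$.

### 4.1 Model Selection

Let $\mathcal C(r)$ be the set of pairs $(\theta,\pi)$ with $\mathbb E\,\mathcal E^*\le r/n$. Every pair belongs to $\mathcal C(d)$.

**Theorem 4 (Sharp CV and ProxACV regret).** *There is a universal $d_0$ such that the following holds. Let $d_0\le d\le n$, $0\le r\le d$ and $L=\min(d,\log n)$. If $\hat\lambda$ minimizes $\mathrm{CV}=\mathrm{ProxACV}$ over $[0,\infty]$, then*
$$\sup_{(\theta,\pi)\in\mathcal C(r)}\mathbb E\big[\mathcal E(\hat\lambda)-\mathcal E^*\big]\ \asymp\ \frac{d^{1/3}L^{2/3}+(dr)^{1/4}L^{1/2}}{n}.$$
*The lower bound holds already for infinitely differentiable, strongly convex regularizers.*

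The upper bound is proved in App. D and the lower bound in App. E. The theorem has three consequences.

1. Over all convex regularizers, the regret has order $\min(d,\sqrt{d\log n})/n$. This is negligible against the cost of not regularizing exactly when $d/\log n\to\infty$.
2. The regret is $o(r/n)$ throughout $\mathcal C(r)$ exactly when $r/(d^{1/3}L^{2/3})\to\infty$.
3. Even at $r=0$, the worst-case regret has order $d^{1/3}L^{2/3}/n$.

For ordered linear smoothers such as ridge, tuned by unbiased risk estimation, the regret is $O((1+\sqrt r)/n)$ in every dimension (Kneip, 1994). Thm. 4 rules out such a bound for CV with general convex penalties.

The closest nonlinear results we know are those of Bellec and Zhang (2021, Sec. 3.3). They treat selection by Stein's unbiased risk estimate (SURE) among finitely many Lipschitz estimators, and they use an oscillating estimator to show that SURE can lose $\sqrt d/n$. Our lower bound borrows the idea of oscillation. Here the oscillations must preserve convexity, survive leave-one-out averaging, and occur many times along a single path. Adusumilli, Kasy and Wilson relate CV tuning to SURE tuning asymptotically in fixed dimension.

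Our upper bound rests on a nonlinear Gaussian change of variables in the tradition of Ramer (1974) and Üstünel and Zakai (2000). The key observation is that this change of variables maps the leave-one-out path to *another regularization path*. We can then integrate along the path without a net.

We do not know whether the additional logarithms in Thm. 3 are necessary for general losses and distributions.

### 4.2 Failure Modes

WKM show that Newton-type criteria can misjudge CV by order $1/n$ at special penalty levels. For some regularizers these errors line up across all $d$ coordinates, and minimization finds the levels where they do.

**Theorem 5 (ACV can be no better than not tuning).** *For every $n\ge4$, $d\ge1$ and $\epsilon>0$, there is a separable, infinitely differentiable, strongly convex $\pi$ with $\sup_\beta\|\nabla\pi(\beta)-\beta\|\le\epsilon$ for which the following holds at $\theta=0$. The oracle has $\mathcal E^*=0$, but any minimizer $\hat\lambda$ of $\mathrm{ACV}$ or $\mathrm{ACV}^{\rm IJ}$ has*
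$$\mathbb E\,\mathcal E(\hat\lambda)\ge(1-\epsilon)\,\mathbb E\,\mathcal E(0)=(1-\epsilon)\frac d{2n}.$$

The proof is in App. F. On the same instance with $d=n$, Thm. 4 gives ProxACV an excess risk of $O((\log n/n)^{2/3})$, whereas that of ACV is at least $(1-\epsilon)/2$.

This is consistent with WKM's $O(1/n^2)$ bound for ACV, whose constant contains $\mathrm{Lip}(\nabla^2\pi)$. It also complements Bellec (2026), who shows for Gaussian-design regression that a Newton approximation is accurate for each *fixed* strongly convex penalty. Our lower-bound regularizers depend on $n$ and $d$. They limit what convexity alone can guarantee and do not imply that a particular penalty, such as the Lasso, behaves badly.

## A Proof of Lemma 1: Optimizer and path comparison

For (a), add the inequalities $\varphi_1(x_2)-\varphi_1(x_1)\ge\frac{c_1}2\|x_1-x_2\|^2$ and $\varphi_2(x_1)-\varphi_2(x_2)\ge\frac{c_2}2\|x_1-x_2\|^2$.

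For (b), write $x=x(\lambda)$ and $x'=x(\lambda')$. We have $\pi(x)\le\pi(x')$, by (a) if $\lambda<\infty$ and by definition otherwise. Hence
$$F(x)-F(x')\ge\lambda'(\pi(x')-\pi(x))+\tfrac c2\|x-x'\|^2\ge\tfrac c2\|x-x'\|^2.\qquad\blacksquare$$

## B Proof of Thm. 2: CV–risk assessment error

Put $f(z,\beta)=\ell(z,\beta)-R(\beta)-\ell(z,\beta^\circ)+R(\beta^\circ)$. Then $f(z,\beta^\circ)=0$ and $\Omega(\lambda)=-\frac1n\sum_jf(z_j,\hat\beta(\lambda))$. We start with a standard chaining bound.

**Lemma 6 (Chaining).** *Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be deterministic and have an $\epsilon$-net of size at most $(1+D/\epsilon)^q$ for every $\epsilon>0$, where $q\ge1$. Fix $\epsilon_0>0$ and $t\ge1$, and put $T=t+q\log(2+D/\epsilon_0)$. Under Assump. 2, with probability at least $1-e^{-t}$, all $(\beta,\beta')\in\Gamma$ satisfy*
$$\Big|\sum_{j=1}^m\big(f(z_j,\beta)-f(z_j,\beta')\big)\Big|\lesssim\sigma(\sqrt{mT}+T)(\|\beta-\beta'\|+\epsilon_0).$$

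*Proof.* Take nets of radii $2^{-k}\epsilon_0$, $k\ge0$. The $k$th has log-cardinality at most $(k+1)T$. Apply Bernstein's inequality with a union bound to the points of the coarsest net and to the links between consecutive nets. The coarsest net obeys the stated bound, and each link at level $k$ contributes at most $C\sigma2^{-k}\epsilon_0(k+1)(\sqrt{mT}+T)$. The failure probability at level $k$ is at most $e^{-3(k+1)T}$. Sum over $k$ and use the continuity of $f(z,\cdot)$. ∎

### B.1 Block estimators

Let $\mathcal B_0=\{\{1,\dots,n\}\}$. Obtain $\mathcal B_k$ by splitting each non-singleton block of $\mathcal B_{k-1}$ as evenly as possible in two. The partition $\mathcal B_K$, with $K=\lceil\log_2n\rceil$, consists of singletons. For a block $B$, define
$$F_B=\frac1n\sum_{j\notin B}\ell(z_j,\cdot)+\frac{|B|-1}nR,\qquad\beta_B(\lambda)=\arg\min\,(F_B+\lambda\pi).$$
This objective is $c/2$-strongly convex, and $\beta_{\{i\}}=\hat\beta_{-i}$. Write $B'$ for the parent of $B$. For the root, set $\beta_{B'}\equiv\beta^\circ$ and $F_{B'}=0$.

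Let $H=(1+2/\delta)R(\beta_\infty)$ and $D=\sqrt{8H/c}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\ell(\mathbb P_n,\beta_\infty)+R(\beta_\infty)\le H,\tag{1}$$
and then $F_B(\beta_\infty)\le H$ for every block.

Fix $B$ and condition on $(z_j)_{j\notin B}$. This determines $F_B$, $F_{B'}$ and the curve $\Gamma=\{(\beta_B(\lambda),\beta_{B'}(\lambda)):\lambda\in\Lambda\}$. Suppose $F_B(\beta_\infty)\le H$ and $F_{B'}(\beta_\infty)\le H$.

By Lemma 1(b), the quantity $F_B(\beta_B(\lambda))+F_{B'}(\beta_{B'}(\lambda))$ is nondecreasing with values in $[0,2H]$. Squared distances along $\Gamma$ are at most $4/c$ times its increments. So $\Gamma$ has $\epsilon$-nets of size at most $1+D^2/\epsilon^2$.

Apply Lemma 6 conditionally with $q=2$, $\epsilon_0=\sigma/(cn)$ and $t=\log(8n/\delta)$, so that $T\lesssim\mathcal L$. There are at most $4n$ blocks. Thus, with probability at least $1-\delta$, (1) holds and, for all blocks and all $\lambda\in\Lambda$,
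$$\Big|\sum_{j\in B}\big(f(z_j,\beta_B)-f(z_j,\beta_{B'})\big)\Big|\lesssim\sigma\big(\sqrt{|B|\mathcal L}+\mathcal L\big)\Big(\|\beta_B-\beta_{B'}\|+\frac\sigma{cn}\Big).\tag{2}$$

### B.2 The self-bounding argument

Work on this event, fix $\lambda\in\Lambda$, and put $\rho=\|\hat\beta-\beta^\circ\|$. Define $W_{-1}=0$ and
$$W_k=\frac1n\sum_{B\in\mathcal B_k}\sum_{j\in B}f(z_j,\beta_B),\qquad V_k=\sum_{B\in\mathcal B_k}\|\beta_B-\hat\beta\|^2,\qquad V=\max_kV_k .$$

Each block has at most two children, so $\sum_{B\in\mathcal B_k}\|\beta_B-\beta_{B'}\|^2\le6V+2\rho^2$. By (2) and Cauchy–Schwarz,
$$|W_k-W_{k-1}|\lesssim\frac\sigma n\big(\sqrt{n\mathcal L}+2^{k/2}\mathcal L\big)\Big(\sqrt V+\rho+\frac\sigma{c\sqrt n}\Big).$$
Since $K\lesssim\mathcal L$, summing over levels gives
$$\max_k|W_k|\lesssim\sqrt u\,\big(\sqrt{cV}+\sqrt c\,\rho+\sqrt u\big).\tag{3}$$

Next, $\|\nabla R(\hat\beta)\|\le\sigma+M\rho$. Therefore $S_k:=\frac1n\sum_{B\in\mathcal B_k}|R(\beta_B)-R(\hat\beta)|$ satisfies
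$$S_k\le(\sigma+M\rho)\sqrt{\frac Vn}+\frac{MV}{2n}\le\sqrt{ucV}+\frac M{c\sqrt n}\Big(c\rho\sqrt V+\frac{cV}4\Big).\tag{4}$$

We now bound $V$ in terms of the $W_k$. If $\lambda=\infty$, then $V=0$. Otherwise, the full objective minus $F_B+\lambda\pi$ equals $\frac1n\sum_{j\in B}f(z_j,\cdot)+R/n$ up to a constant. Apply Lemma 1(a) and sum over $B\in\mathcal B_k$ to obtain
$$\tfrac34cV_k\le W_k+\Omega+S_k .$$
Maximize over $k$ and insert (3), (4) and $M\le c\sqrt n$. This yields $cV\lesssim Q+\sqrt{Q\,cV}$, hence $cV\lesssim Q$.

Finally, $|\mathrm{CV}(\lambda)-R(\hat\beta)-\Delta^\circ|\le|W_K|+S_K$. Substituting $cV\lesssim Q$ into (3) and (4) proves the theorem. ∎

## C Proof of Thm. 3: CV and ProxACV regret

Since $0\in\Lambda$, the risk is $c$-strongly convex. Take $\beta^\circ$ to be its minimizer, so that $c\|\hat\beta(\lambda)-\beta^\circ\|^2\le2\mathcal E(\lambda)$. Work on the event of App. B with $\delta/2$ in place of $\delta$, which changes $u$ by a constant factor.

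By (1) and Lemma 1(b), the whole path lies within $\sqrt{2H/c}$ of $\beta_\infty$. So does $\beta^\circ$, by strong convexity. The path therefore lies in the ball of radius $D$ about $\beta^\circ$, which has $\epsilon$-nets of size $(1+2D/\epsilon)^d$. Apply Lemma 6 to the pairs $(\beta,\beta^\circ)$ with $\beta$ in this ball, and use $d\le n$. Outside a further event of probability $\delta/2$, for all $\lambda$,
$$\Omega(\lambda)\lesssim\sigma\mathcal L\sqrt{d/n}\,\Big(\|\hat\beta(\lambda)-\beta^\circ\|+\frac{\sigma}{cn}\Big)\lesssim\sqrt{ud\,\mathcal E(\lambda)}+u .$$

Put $r^*=\mathcal E^*/u$ and $\hat r=\mathcal E(\hat\lambda)/u$. Optimality of $\hat\beta(0)$ gives $\mathcal E(0)\le\Omega(0)$, so $r^*\lesssim d$. At both $\hat\lambda$ and the oracle level, $Q/u\lesssim\hat q:=1+\hat r+\sqrt{d\hat r}$. Thm. 2 gives
$$\hat r-r^*\le C\Big(\sqrt{\hat q}+\frac{\hat q}{\sqrt{C_1d}}\Big)+\frac\eta u .$$

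Because $\hat q\le2(d+\hat r)$, a large enough $C_1$ implies $\hat r\lesssim d+\eta/u$. This proves the claim if $\eta\ge ud$. Otherwise $\hat q\lesssim1+\sqrt{d\hat r}\lesssim d$, and
$$\hat r-r^*\lesssim1+(dr^*)^{1/4}+d^{1/4}(\hat r-r^*)^{1/4}+\eta/u .$$
Young's inequality now gives $\hat r-r^*\lesssim d^{1/3}+(dr^*)^{1/4}+\eta/u$. ∎

## D Proof of Thm. 4: Upper bound

Translate so that $\theta=0$. Then $z=(z_1,\dots,z_n)$ is standard Gaussian in $\mathbb R^{nd}$. Put
$$A=\tfrac1{n-1}(\mathbf 1\mathbf 1^\top-I_n)\otimes I_d,\qquad\Pi(b)=\textstyle\sum_i\pi(b_i),\qquad\mu=\tfrac n{n-1}\lambda .$$
The matrix $A$ has zero diagonal blocks, $\|A\|=1$ and $\operatorname{tr}A^2\le2d$. The stacked leave-one-out fits $b_\mu=(\hat\beta_{-i}(\lambda))_i$ satisfy
$$b_\mu=\arg\min_b\ \tfrac12\|b-Az\|^2+\mu\Pi(b),\qquad n\,\mathrm{CV}(\lambda)=\tfrac12\|b_\mu\|^2-\langle z,b_\mu\rangle+\tfrac12\|z\|^2.\tag{5}$$

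### D.1 An exponential inequality along the path

**Lemma 7 (Path tilting).** *Let $|s|\le\frac14$, $N=sI-4s^2A$ and $X(\mu)=\langle z,Nb_\mu\rangle-\frac12\|Nb_\mu\|^2$. For $D\ge\sqrt d$ and $x>0$,*
$$\Pr\big(\|z\|\le D,\text{ and some }\mu<\infty\text{ has }\|b_\mu\|<D\text{ and }X(\mu)>x\big)\le90D^4e^{-x}.$$

*Proof.* We may assume that $\pi$ is smooth. Indeed, mollifications of $\pi$ are convex and converge locally uniformly, so their proximal maps converge pointwise. The conditions on $b_\mu$ are strict, so Fatou's lemma transfers the bound to $\pi$.

*Step 1: change of variables.* Fix $\mu$ and write $H=\nabla^2\Pi(b_\mu)$ and $J=(I+\mu H)^{-1}$. The matrix $J$ is block diagonal with $0\preceq J\preceq I$, and $\partial b_\mu/\partial z=JA$.

Since $\|N\|\le2|s|\le\frac12$, the map $\Phi(z)=z-Nb_\mu(z)$ is a diffeomorphism of $\mathbb R^{nd}$. The matrix $G=AN$ is symmetric, with $\|G\|\le\frac12$ and $G^2\preceq4s^2A^2$. Using $\operatorname{tr}(JA)=0$ and $\log(1-t)\ge-t-t^2$ for $|t|\le\frac12$, we get
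$$\begin{aligned}\log\det\nabla\Phi&=\log\det(I-J^{1/2}GJ^{1/2})\\&\ge-\operatorname{tr}(JG)-\operatorname{tr}(JGJG)\\&\ge4s^2\operatorname{tr}(JA^2)-\operatorname{tr}(JG^2)\ \ge\ 0 .\end{aligned}$$

If $\tilde z=\Phi(z)$, the optimality condition $b+\mu\nabla\Pi(b)=Az$ becomes $(I-G)b+\mu\nabla\Pi(b)=A\tilde z$. Hence $b_\mu(z)=\tilde b_\mu(\Phi(z))$, where
$$\tilde b_\mu(\tilde z)=\arg\min_b\ \tfrac12b^\top(I-G)b-\langle A\tilde z,b\rangle+\mu\Pi(b).$$
The standard Gaussian density at $\Phi(z)$ is $e^{X(\mu)}$ times its value at $z$. So, for every measurable $g\ge0$,
$$\mathbb E\big[e^{X(\mu)}g(b_\mu(z))\big]\le\mathbb E\,g(\tilde b_\mu(z)).\tag{6}$$

*Step 2: integration along the path.* Define the two training losses
$$\tau(\mu)=\tfrac12\|b_\mu-Az\|^2,\qquad\tilde\tau(\mu)=\tfrac12(\tilde b_\mu-\tilde b_0)^\top(I-G)(\tilde b_\mu-\tilde b_0).$$
Differentiating the optimality conditions gives $\tau'(\mu)=v_\mu(b_\mu)$ and $\tilde\tau'(\mu)=\tilde v_\mu(\tilde b_\mu)$, where
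$$v_\mu=\mu\nabla\Pi^\top(I+\mu\nabla^2\Pi)^{-1}\nabla\Pi,\qquad\tilde v_\mu=\mu\nabla\Pi^\top(I-G+\mu\nabla^2\Pi)^{-1}\nabla\Pi .$$
As functions of $b$, these satisfy $0\le v_\mu\le\frac32\tilde v_\mu$. Also, $\tilde\tau$ increases from $0$ and obeys $\tilde\tau(\mu)\le\frac32\|\tilde b_\mu\|^2+2\|Az\|^2$.

Apply (6) with $g(b)=v_\mu(b)\mathbf 1\{\|b\|\le2D\}$ and integrate over $\mu$:
$$\mathbb E\int_0^\infty e^{X(\mu)}\mathbf 1\{\|b_\mu\|\le2D\}\,d\tau(\mu)\le\tfrac32\,\mathbb E\int_0^\infty\mathbf 1\{\|\tilde b_\mu\|\le2D\}\,d\tilde\tau(\mu)\le9D^2+6d.\tag{7}$$

*Step 3: from the integral to the supremum.* Suppose the event in the lemma occurs at $\mu_0$. Consider the levels $\mu\le\mu_0$ with $\tau(\mu_0)-\tau(\mu)\le1/(2D^2)$. For these, Lemma 1(b) gives $\|b_\mu-b_{\mu_0}\|\le1/D$.

The map $b\mapsto\langle z,Nb\rangle-\frac12\|Nb\|^2$ is $D$-Lipschitz on the ball of radius $2D$, so these levels have $X(\mu)>x-1$. They either include $0$ or have $d\tau$-measure $1/(2D^2)$. In both cases,
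$$e^{x-1}\le e^{X(0)}+2D^2\int_0^\infty e^{X(\mu)}\mathbf 1\{\|b_\mu\|\le2D\}\,d\tau(\mu).$$
By (6) and (7), the right side has mean at most $31D^4$. Markov's inequality completes the proof. ∎

### D.2 Putting the pieces together

Let $\rho(\lambda)=\sqrt n\|\hat\beta(\lambda)\|$, so that $n\mathcal E(\lambda)=\rho(\lambda)^2/2$. Write $\hat\rho$ and $\rho^*$ for its values at $\hat\lambda$ and at an oracle level $\lambda^*$. Put $Z=1+\sqrt n\|\bar z\|+3\|z\|/\sqrt n$, where $\bar z$ is the sample mean. Then $\mathbb EZ^4\lesssim d^2$ and $\|Az\|\le Z$.

Let $S=\frac1n\sum_i\|z_i-\bar z\|^2$. By Lemma 1(a), CV is at least the training loss, so
$$S+\|\hat\beta(\hat\lambda)-\bar z\|^2\le2\,\mathrm{CV}(\hat\lambda)\le2\,\mathrm{CV}(0)=\big(\tfrac n{n-1}\big)^2S .$$
It follows that $\rho^*\le\hat\rho\le\sqrt n\|\bar z\|+\sqrt{6S}\le Z$. This proves the upper bound when $d\le\log n$. Assume from now on that $L=\log n$.

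The $i$th leave-one-out objective is $\frac{n-1}n$-strongly convex and has subgradient $(z_i-\hat\beta)/n$ at $\hat\beta$. Hence $\|\hat\beta_{-i}-\hat\beta\|\le\|\hat\beta-z_i\|/(n-1)$, and
$$\big|\,\|b_\mu\|-\rho(\lambda)\big|\le\frac{\rho(\lambda)+\|z\|}{n-1}.$$
Except with probability $2e^{-n/2}$, we have $\|z\|\le2n$ and $\|\bar z\|\le2$, so $Z\le9\sqrt n$. For $n\ge d_0$, both $\hat\lambda$ and $\lambda^*$ then satisfy $|\,\|b_\mu\|-\rho|\le3$ and $\|b_\mu\|<2n$.

Apply Lemma 7 with $D=2n$, $x=CL$ and each $s=\pm2^{-k}$, $2\le k\le\log_2n$. With total failure probability at most $n^{-2}$, both levels satisfy
$$|\langle z,b_\mu\rangle|\le\min_s\Big\{|s|\big(4\|Az\|\|b_\mu\|+2\|b_\mu\|^2\big)+\frac x{|s|}\Big\}\lesssim\sqrt{LZ(\hat\rho+1)}+L .$$
The case $\mu=\infty$ is covered by continuity.

Put $Y=\hat\rho^2-\rho^{*2}$. By (5) and $\mathrm{CV}(\hat\lambda)\le\mathrm{CV}(\lambda^*)$, we have $Y\lesssim\sqrt{LZ(\hat\rho+1)}+L$. Since $\hat\rho\le\rho^*+\sqrt Y$, Young's inequality gives
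$$Y\lesssim\sqrt{LZ\rho^*}+(LZ)^{2/3}+L .$$

The failure event contributes at most $(\mathbb EZ^4)^{1/2}/n\lesssim1$ to $\mathbb EY$. Using $\mathbb E\rho^{*2}\le2r$, Hölder's inequality and $L\le d$, we conclude that $\mathbb EY\lesssim(dr)^{1/4}L^{1/2}+d^{1/3}L^{2/3}$. ∎

## E Proof of Thm. 4: Lower bound

We start from a ridge penalty and pick a window of penalty levels whose risk is suboptimal. Within that window we add $n^{1/10}$ independent small oscillations. They barely move the estimator, but one of them lowers CV enough to be selected.

Throughout, $o(\cdot)$ refers to $d\to\infty$, uniformly in $n\ge d$ and in $r$.

### E.1 Rescaling and parameters

Write $\pi(\beta)=\Psi(\sqrt n\beta)/n$ and $T_\mu(v)=\arg\min_x\frac12\|x-v\|^2+\mu\Psi(x)$. Put
$$y=\sqrt n\bar z,\qquad e_i=\frac{\sqrt n\,(z_i-\bar z)}{n-1},\qquad\gamma=\frac{n-1}n,\qquad\mu=\frac\lambda\gamma,\qquad a=\frac1{1+\mu}.$$
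We index penalty levels by $a\in[0,1]$. Since $\sum_ie_i=0$,
$$n\mathcal E=\tfrac12\|T_\lambda(y)-\sqrt n\theta\|^2,\qquad n\,\mathrm{CV}=\mathrm{const}+\frac1{2n}\sum_i\|T_\mu(y-e_i)-y\|^2-\gamma\sum_i\langle e_i,T_\mu(y-e_i)\rangle.\tag{8}$$
Here and below, "const" depends on the data but not on $a$ or $\Psi$.

Let $\epsilon\le1/10$ be a universal constant, fixed in App. E.5. Define $\vartheta$, $\alpha$ and $\Delta$ as follows.

| Case | $\vartheta$ | $\alpha$ | $\Delta$ |
|---|---|---|---|
| $r<d^{1/3}L^{2/3}$ | $0$ | $\epsilon(L/d)^{1/3}$ | $\epsilon^2d^{1/3}L^{2/3}$ |
| $r\ge d^{1/3}L^{2/3}$ | $1$ | $\frac1{10}\sqrt{r/d}$ | $\epsilon^2(dr)^{1/4}L^{1/2}$ |

The rate in Thm. 4 is at most $2\Delta/(\epsilon^2n)$, so it suffices to prove expected regret $\gtrsim\Delta/n$.

Put $\zeta=\sqrt{\Delta/d}$ and $\theta_0=\vartheta\alpha\sqrt{d-1}$. Using $\log d\le L\le d$, direct substitution shows that in both cases
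$$\zeta\le\alpha\le\tfrac1{10},\qquad\theta_0^2\le r,\qquad\Delta\ge\epsilon^2d^{1/3},\qquad\alpha\sqrt d+1=o(\Delta),\qquad\min(\alpha d,\sqrt{\alpha dL})\ge\Delta/\epsilon.\tag{9}$$
In the first case, $\zeta=\alpha$.

Split $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^q\times\mathbb R^p$, with $p=\lfloor d/2\rfloor$ and $q=d-1-p$. Take
$$\sqrt n\theta=(\theta_0,0,0),\qquad\Psi_0(x)=\tfrac12\big(\alpha x_0^2+\|x'\|^2+\|x''\|^2\big).$$
The proximal map of $\mu\Psi_0$ multiplies $(x',x'')$ by $a$ and $x_0$ by $1-\kappa$, where $\kappa=\frac{1-\alpha t}{1+(1-\alpha)t}$ and $t=a/\alpha$. Define
$$g(a)=\tfrac12\theta_0^2\kappa^2+\tfrac12(d-1)a^2=\tfrac12\alpha^2(d-1)(\vartheta\kappa^2+t^2).$$

We have $d\kappa/dt=-(1+(1-\alpha)t)^{-2}$ and $0\le d^2(\kappa^2)/dt^2\le6$. Hence $d-1\le g''\le4(d-1)$. The minimizer $a^*$ satisfies $g'(a^*)=0$. It equals $0$ if $\vartheta=0$. If $\vartheta=1$, the signs of $g'$ at $t=\frac14$ and $t=1$ place it in $[\alpha/4,\alpha]$.

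With $g^*=g(a^*)\le\alpha^2d$, the window $I=[a^*+\zeta,a^*+4\zeta]$ therefore satisfies
$$I\subset[\alpha/4,5\alpha],\qquad\Delta/3\le g(a)-g^*\le32\Delta\quad\text{for }a\in I.\tag{10}$$

### E.2 The regularizer

Let $h=C_0/\sqrt n$ for a large universal $C_0$. Put $K=\lfloor n^{1/10}\rfloor$ and $\omega=\zeta\sqrt q\asymp\sqrt\Delta$. By (9) and $d\le n$,
$$\omega\to\infty,\qquad(K/\omega)\sqrt{d/n}\,\log n=o(1).\tag{11}$$

Divide the interval $\sqrt q\,[a^*+2\zeta,a^*+3\zeta]$, of length $\omega$, into $K$ equal pieces with centers $c_k$. Choose smooth functions $\chi_k:\mathbb R\to[0,1]$, supported inside the $k$th piece and equal to $1$ on its middle half, with $|\chi_k''|\lesssim(K/\omega)^2$. The elementary inequality $(f')^2\le2f\sup|f''|$ for $f\ge0$ gives $|\chi_k'|\lesssim(K/\omega)\sqrt{1-\chi_k}$.

Fix a smooth $1$-periodic function $w$ with $|w|,|w'|,|w''|\le1$ and $w''=-1$ on $[0,\frac14]$. Let the phases $\phi_{kj}$ be i.i.d. uniform on $[0,1]$, independent of the data. Set
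$$\Psi=\Psi_0+W,\qquad W(x)=(1-\alpha)h^2\sum_{k=1}^K\chi_k(\|x'\|)\sum_{j=1}^pw(x''_j/h+\phi_{kj}).$$

At any point, at most one cutoff is nonzero; call its value $\chi$. On the supports, $\|x'\|\ge\omega$. By (11), the blocks of $\nabla^2\Psi$ satisfy
$$\nabla^2_{x'x'}\Psi\succeq(1-o(1))I_q,\qquad\nabla^2_{x''x''}\Psi\succeq\max(\alpha,1-\chi)I_p,\qquad\|\nabla^2_{x'x''}\Psi\|\le o(1)\sqrt{1-\chi}.$$
So $\Psi$ is smooth and $\alpha/2$-strongly convex for every choice of phases. Moreover $\|\nabla W\|\lesssim h\sqrt p=O(1)$.

Since $W$ vanishes near the origin, $\Psi$ is minimized at $0$. Thus $n\mathcal E^*\le\theta_0^2/2\le r$, and $(\theta,\pi)\in\mathcal C(r)$.

### E.3 The risk curve, and CV outside the window

Put $S_j=\sum_ie_{ij}^2$, so that $\gamma S_j\sim\chi^2_{n-1}/(n-1)$. For large $d$, the following hold together with probability at least $3/4$:

1. $|y_0-\theta_0|\le C$, and each of $\|y'\|^2-q$, $\|y''\|^2-p$ and $\gamma\sum_{j\ge1}S_j-(d-1)$ is $O(\sqrt d)$.
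2. $\max_{j\ge1}|y_j|\le\log n$ and $\max_{i,j}|e_{ij}|\le n^{-1/2}\log n$.
3. For all $j$, $\frac12\le S_j\le2$ and $\sum_ie_{ij}^2\mathbf 1\{|e_{ij}|>h/16\}\le\frac1{50}$.

Item 1 follows from Chebyshev's inequality and item 2 from Gaussian tails. The bounds on $S_j$ in item 3 are chi-square tail bounds.

For the last claim, let $\xi_{ij}$ be the coordinates of $z_i-\theta$. Except with exponentially small probability, $|e_{ij}|\le2(|\xi_{ij}|+1)/\sqrt n$ for all $i,j$. The truncated sum is then at most an average of the i.i.d. sub-exponential variables $4(|\xi_{ij}|+1)^2\mathbf 1\{|\xi_{ij}|+1>C_0/32\}$. Their mean is below $1/100$ for large $C_0$, so Bernstein's inequality and a union bound over the $d\le n$ coordinates finish the argument.

Fix data satisfying items 1–3. The optimality conditions show that replacing $\Psi$ by $\Psi_0$ moves $T_\lambda(y)$ by at most $\sup\|\nabla W\|=O(1)$. Replacing $\lambda$ by $\mu$ changes $a$ and $\kappa$ by $O(1/n)$. With item 1, we get $\|T_\lambda(y)-\sqrt n\theta\|=\sqrt{2g(a)}+O(1)$. Hence, uniformly in $a$,
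$$n\mathcal E=g(a)+O\big(\sqrt{g(a)}+1\big).\tag{12}$$

Let $\mathrm{CV}_0$ be the criterion for $\Psi_0$. A coordinate $j\ge1$ contributes $\frac12(1-a)^2y_j^2+(\gamma a+\frac{a^2}{2n})S_j$ to (8). Coordinate $0$ contributes $\frac12\kappa^2y_0^2+O(1)$. Summing and using item 1,
$$n\,\mathrm{CV}_0=\mathrm{const}+g(a)+O\big(\sqrt{g(a)}+1\big).\tag{13}$$

By item 2 and (11), $\|e_i'\|=o(\omega/K)$. So the $x'$-block of each leave-one-out fit for $\Psi_0$ has norm $a\|y'-e_i'\|=a\sqrt q+o(\omega)$. If $a\notin I$, this norm lies outside the support of every $\chi_k$, and the same fit is optimal for $\Psi$. Therefore $\mathrm{CV}=\mathrm{CV}_0$ outside $I$. By (9) and (13),
$$n\,\mathrm{CV}\ge\mathrm{const}+g^*-o(\Delta)\qquad\text{for all }a\notin I.\tag{14}$$

### E.4 CV inside the window

Consider the levels $a_k=c_k/\|y'\|$, which lie in $I$ and do not depend on the phases. At $a=a_k$, every norm $a\|y'-e_i'\|$ lies in the interior of $\{\chi_k=1\}$. The leave-one-out optimality conditions are therefore solved by keeping $(x_0,x')$ as for $\Psi_0$ and letting each coordinate of $x''$ solve
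$$(1+\mu)x+\mu(1-\alpha)h\,w'(x/h+\phi_{kj})=v,\qquad v=y_j-e_{ij}.$$
In this subsection, $j$ ranges over the coordinates of $x''$.

Write the solution for zero phase as $x(v)=av+U(v)$. The solution for phase $\phi$ is then $av+U(v+h\phi/a)$. The function $U$ has three properties.

- It equals $-(1-a)(1-\alpha)h\,w'(x(v)/h)$. It has period $h/a$ and satisfies $|U|\le h$ and $|U'|\le1$.
- It has mean zero over a period. Indeed, $dv=(1+\mu+\mu(1-\alpha)w'')\,dx$ and $\int_0^1w'=\int_0^1w'w''=0$.
- On an interval of length at least $h/4$ in each period, $U'=\frac1{1+\mu\alpha}-\frac1{1+\mu}\ge\frac16$. This uses $\mu\alpha\in[\frac1{10},4]$, which follows from (10), and $\alpha\le\frac1{10}$.

Put $v_j=y_j+h\phi_{kj}/a$ and $U_{ij}=U(v_j-e_{ij})$. Expand (8) and use $\sum_ie_{ij}=0$. The terms quadratic in $U$ total at most $ph^2=O(1)$, so at $a=a_k$,
$$n\,\mathrm{CV}=n\,\mathrm{CV}_0+\sum_jX_{kj}+O(1),\tag{15}$$
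where
$$X_{kj}=\gamma\sum_ie_{ij}\big(U(v_j)-U_{ij}\big)+\frac1n\sum_iU_{ij}\big(a(y_j-e_{ij})-y_j\big).$$

Given the data, the $X_{kj}$ are independent over $(k,j)$ and have mean zero. The first sum is at most $S_j\le2$ in absolute value, and the second is $O(h\log n)=o(1)$. Hence $|X_{kj}|\le3$.

With probability at least $a/8\ge\alpha/32$, the point $v_j$ lies at least $h/16$ inside an interval where $U'\ge\frac16$. Item 3 then gives
$$X_{kj}\ge\gamma\Big(\tfrac16\big(\tfrac12-\tfrac1{50}\big)-\tfrac1{50}\Big)-o(1)\ge\tfrac1{20}.$$
Consequently $V_k:=\sum_j\operatorname{Var}X_{kj}\gtrsim\alpha d$.

Let $m(s)=\mathbb E\exp(-s\sum_jX_{kj})$. For $|x|\le1$ we have $1+x+x^2/4\le e^x\le1+x+x^2$. So, for $0<s\le\frac16$,
$$m(s)\ge e^{s^2V_k/8},\qquad m(2s)\le e^{4s^2V_k}.$$
Choose $s$ so that $t_k:=s^2V_k=\min(V_k/36,\frac18\log K)$, which tends to infinity. By the Paley–Zygmund inequality, $\exp(-s\sum_jX_{kj})\ge m(s)/2$ with probability at least $e^{-4t_k}/4\ge1/(4\sqrt K)$. On that event, (9) gives
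$$-\sum_jX_{kj}\ge\frac{t_k/8-\log2}s\ge\frac{\sqrt{t_kV_k}}{16}\ge c_*\min(\alpha d,\sqrt{\alpha dL})\ge\frac{c_*\Delta}\epsilon,\tag{16}$$
where $c_*>0$ is universal and does not depend on $\epsilon$. By independence, (16) holds for some $k$ with probability at least $1-e^{-\sqrt K/4}\ge\frac23$.

### E.5 Putting the pieces together

Take $\epsilon=\min(\frac1{10},\frac{c_*}{35})$, and then take $d_0$ large. By Fubini's theorem, we can fix the phases so that items 1–3 and (16), for some $k$, hold with probability at least $\frac12$ over the data.

On that event, (10), (13) and (15) give $n\,\mathrm{CV}\le\mathrm{const}+g^*-2\Delta$ at $a_k$. By (14), every minimizer of CV lies in $I$. By (10) and (12),
$$n\big(\mathcal E(\hat\lambda)-\mathcal E^*\big)\ge\Delta/3-o(\Delta)\ge\Delta/4 .$$
Regret is nonnegative, so its expectation is at least $\Delta/(8n)$. ∎

## F Proof of Thm. 5: ACV can be no better than not tuning

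Fix $t\in(0,1)$. Choose a smooth, even, $1$-periodic $w$ and a number $\nu>0$ such that $w''\ge-\frac12$ everywhere and $w''\ge t^{-2}$ within $2\nu$ of the integers. For example, let $w''+\frac12$ be a narrow even bump of mass $\frac12$ at each integer. Then $|w'|\le1$, and $w'$ vanishes on $\mathbb Z$. For $h>0$, put
$$\pi(\beta)=\sum_j\Big(\tfrac12\beta_j^2+h^2w(\beta_j/h)\Big).$$
This regularizer is $\frac12$-strongly convex, is minimized at $0=\theta$, and satisfies $\|\nabla\pi(\beta)-\beta\|\le h\sqrt d$. In particular, $\mathcal E^*=0$.

Let $s_j^2=\frac1n\sum_i(z_{ij}-\bar z_j)^2$. Both criteria equal
$$\frac12\sum_j\Big(1+\frac{J_j}n\Big)^2\big(s_j^2+(\hat\beta_j-\bar z_j)^2\big),\qquad J_j=\frac1{\gamma+\lambda(1+w''(\hat\beta_j/h))},\tag{17}$$
with $\gamma=\frac{n-1}n$ for ACV and $\gamma=1$ for $\mathrm{ACV}^{\rm IJ}$.

The value $x=\hat\beta_j/h$ solves
$$x+\tfrac\lambda{1+\lambda}w'(x)=\frac{\bar z_j}{(1+\lambda)h}.$$
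The left side fixes the integers and has derivative at least $\frac12$. So if the right side is within $\nu$ of an integer and $\lambda\ge t$, then $J_j\le t$.

Almost surely, the $\bar z_j$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the flow $s\mapsto s\bar z$ on the torus $\mathbb R^d/\mathbb Z^d$ is then minimal. Every sufficiently long interval therefore contains an $s$ for which all coordinates of $s\bar z$ are within $\nu$ of integers.

As $\lambda$ ranges over $[t,2t]$, the value $s=1/((1+\lambda)h)$ covers an interval whose length diverges as $h\to0$. Hence we can choose $h=h(t)\le t$ so that, with probability at least $1-t$, some $\lambda\in[t,2t]$ has $J_j\le t$ for every $j$.

At that level, the optimality condition and $|\hat\beta_j|\le|\bar z_j|$ give $|\hat\beta_j-\bar z_j|\le2t(|\bar z_j|+h)$. At every level, (17) is at least $\frac12\sum_js_j^2+\frac12\|\hat\beta-\bar z\|^2$. Comparing the two, any minimizer $\hat\lambda$ satisfies
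$$\|\hat\beta(\hat\lambda)-\bar z\|^2\le\frac{3t}n\sum_js_j^2+16t^2\sum_j(|\bar z_j|+h)^2 .$$

Thus $\hat\beta(\hat\lambda)\to\bar z$ in probability as $t\to0$. By Fatou's lemma,
$$\liminf_{t\to0}\ \mathbb E\,\mathcal E(\hat\lambda)\ge\tfrac12\,\mathbb E\|\bar z\|^2=\frac d{2n}.$$
The preceding bound does not depend on the criterion or on the choice of minimizer, so a single sufficiently small $t$ proves the theorem. ∎
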